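# Conservative Bandits: The Price of Safety on Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative bandit algorithm must keep its cumulative mean reward above a $1-\alpha$ fraction of that of a default arm at all times. The known bounds charge for this a regret penalty that is at least linear in the number $K$ of alternative arms, and they are matched only in the worst case. We determine the penalty instance by instance. We prove a finite-time lower bound for arbitrary Gaussian instances, which holds even for algorithms that know the means up to relabeling. We also give one algorithm whose regret is the usual UCB term plus $O(\log K)$ times this bound when $\alpha$ is small, and $O(\log^2K)$ times it in general. The factor $\log K$ is unavoidable, while the corresponding factor for Conservative UCB is $\Omega(K/\log K)$.

## 1 Introduction

An online bookshop has a trusted recommendation widget and a thousand untested alternatives. Its finance department permits experiments, provided that cumulative revenue never falls more than one percent below what the old widget would have earned. A standard conservative algorithm tries all thousand alternatives and pays for the trials out of that one percent. Suppose, however, that a quarter of them are clear improvements. A sensible engineer would try a handful, find a good one, and let its profits pay for testing the rest. How much can this save? Can a learner obtain the saving without knowing how many alternatives are good, or how good they are?

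Wu, Shariff, Lattimore and Szepesvári (2016) introduced this problem. Their main theorem says that, with probability $1-\delta$, Conservative UCB respects the constraint and has regret of order at most

$$\sum_{i\ge1:\Delta_i>0}\frac{L}{\Delta_i}+\frac{L}{\alpha\mu_0}\sum_{i=1}^K\frac{\Delta_0}{\max\{\Delta_i,\Delta_0-\Delta_i\}}.\tag{1}$$

Here $\mu_0$ is the mean of the default arm, the $\Delta_i$ are the gaps, and $L$ is of order $\log(K\log(n)/\delta)$ at horizon $n$. The second sum is the penalty for the constraint. They proved a worst-case lower bound and left a problem-dependent one open.

This paper makes four contributions. **(i)** We identify an explicit function of the means that measures the budget needed to find an arm of a given quality. **(ii)** We design an anytime algorithm, Self-Funded UCB, whose penalty is governed by this function. It retains the guarantee (1) up to a constant, and it can beat Conservative UCB by a factor of order $K/L$. **(iii)** We prove a problem-dependent lower bound in terms of the same function. It follows that, up to the unconstrained UCB term, our algorithm is within $O(\log K)$ of the best safe algorithm for the instance when $\alpha$ is small, and within $O(\log^2K)$ otherwise. **(iv)** We show that no algorithm can improve the factor $\log K$.

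### 1.1 Previous Work

Garcelon et al. (2020) introduced a martingale estimate of the budget and a better selection rule, with regret bounds of the same order as earlier ones. Du, Wang and Huang (2021) constrain the realized rewards instead. Their penalty is independent of the horizon but grows at least linearly with $\sum_i1/\Delta_i$. Yang et al. (2022) proved the penalty $\widetilde O\big(K\Delta_0/(\alpha\mu_0(\alpha\mu_0+\Delta_0))\big)$ and a matching worst-case lower bound. All of these bounds charge every suboptimal arm to the default arm's allowance.

We borrow several ideas.

- The pooled budget estimate is that of Garcelon et al. Prepaying for a phase of exploration appears in Wu et al. and Yang et al.
- Wu et al. suggested building budget with the arm of highest lower confidence bound. They argued that this gains only a constant factor when UCB does the exploring.
- In pure exploration, subsampling finds one of $m$ good arms with effort proportional to $K/m$, up to logarithmic costs of adaptation (Katz-Samuels and Jamieson, 2020). See de Heide et al. (2021) for unconstrained regret with many optimal arms.
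- Tying a test's error probability to its share of the cost follows the gap-entropy method of Chen, Li and Qiao (2017).
- Growing batches with falling thresholds were used to find biased coins by Grossman and Moshkovitz (2016).
- Our lower bounds use symmetry arguments in the style of Simchowitz, Jamieson and Recht (2017) and Garivier, Ménard and Stoltz (2019).

## 2 Conservative Multi-Armed Bandits

There are arms $0,1,\dots,K$ with means $\mu_i\in[0,1]$. Arm $0$ is the default, and $\mu_0>0$ is known. In round $t$ the learner chooses $I_t$ and observes $X_t=\mu_{I_t}+\eta_t$, where $\eta_t$ is $1$-subgaussian given the past. Let $\Delta_i=\max_j\mu_j-\mu_i$, and let $T_i(n)$ count the pulls of arm $i$ in $n$ rounds. The pseudo-regret is $\widetilde R_n=\sum_i\Delta_iT_i(n)$.

### 2.1 Conservative Exploration

Fix $\alpha,\delta\in(0,1)$. We measure rewards from the required level $\theta=(1-\alpha)\mu_0$, and put

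$$\varepsilon=\alpha\mu_0,\qquad g_i=\mu_i-\theta,\qquad h_i=\max\{-g_i,0\},\qquad g=\max_{i\ge0}g_i=\Delta_0+\varepsilon .$$

We call $X_t-\theta$ the *net reward* and $g_i$ the *net mean*. Note that $g_0=\varepsilon$ and $h_i+g=\max\{\Delta_i,g\}\le1$. The constraint is that the budget stays nonnegative:

$$Z_t=\sum_{s=1}^tg_{I_s}\ge0\qquad\text{for all }t\le n.\tag{2}$$

An algorithm is *safe* if (2) holds with probability at least $1-\delta$ on every instance with the given $K$ and $\mu_0$.

Throughout, $C$ denotes a universal constant that may change between occurrences, and

$$\ell=\log\frac1\delta,\qquad J=\log_2(2K),\qquad \psi(s)=4\log\frac{8K(1+\log_2s)^2}{\delta},\qquad L=\psi(n).$$

We write $U=\sum_{i\ge0:\Delta_i>0}L/\Delta_i$. This is the order of the usual regret bound for UCB without any constraint.

## 3 Upper Bound on the Regret

### 3.1 The Budget Needed to Find a Better Arm

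Assume $\Delta_0>0$. Telling a poor arm $i$ apart from an arm of net mean $\gamma$ takes about $(h_i+\gamma)^{-2}$ pulls. Each pull loses $h_i$, and we add a surcharge $\lambda$ for the time it takes and the uncertainty it creates. For $0<\lambda\le g$ define

$$D(\gamma,\lambda)=\sum_{i=1}^K\frac{h_i+\lambda}{(h_i+\gamma)^2},\qquad S(\lambda)=\Bigg(\sum_{j\ge1:\,g_j\ge\lambda}\frac1{D(g_j,\lambda)}\Bigg)^{-1}.$$

Informally, one unit of budget discovers arm $j$ with probability $1/D(g_j,\lambda)$, so $S(\lambda)$ is the cost of discovering some good arm. The surcharge covers the noise if a reserve of $\ell/\lambda$ is also kept. For $\varepsilon\le\rho\le g$ we therefore define

$$B(\rho)=\inf_{\rho\le\lambda\le g}\Big\{\frac\ell\lambda+S(\lambda)\Big\},\qquad \bar B(\rho)=\inf_{\rho\le\lambda\le g}\Big\{\frac L\lambda+J\,S(\lambda)\Big\}.$$

Both functions are nondecreasing. The first appears in our lower bound and the second in our upper bound. An arm of net mean $\rho$ raises a budget $\bar B(\rho)$ in $\bar B(\rho)/\rho$ rounds, each with regret at most $g$. Summing over successive doublings of $\rho$ gives our penalty,

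$$\Pi=g\int_\varepsilon^g\frac{\bar B(\rho)}{\rho^2}\,d\rho .$$

### 3.2 Why Conservative UCB Pays Too Much

Let $\theta=1/2$ and $\varepsilon\le1/4$. Give a quarter of the non-default arms mean $1$ and the rest mean $0$. Conservative UCB tries every non-default arm before repeating any, and these $K$ pulls cost $K/4$ units of budget. If it satisfies (2) and $n\ge K/\varepsilon$, it must therefore play the default arm at least $K/(4\varepsilon)$ times. Its regret is then $\Omega(K/\varepsilon)$. Yet $S(g)=5$ on this instance, so $\Pi=O(L/\varepsilon)$.

### 3.3 Self-Funded UCB

The algorithm runs two processes that keep separate samples. One is UCB. The other is a *fundraiser*, which acts whenever UCB cannot afford a pull and which builds up UCB's credit $\Phi$.

> **Algorithm 1: Self-Funded UCB.** Start with $\Phi=0$. In each round:
>
> 1. For $i\ge1$, let $N_i$ be the number of pulls of arm $i$ made by UCB and $\hat g_i$ their average net reward. With $N=\sum_{i\ge1}N_i$, set $\xi=1+\sqrt{N\psi(N)}-\sum_{i\ge1}N_i\hat g_i$. If $N=0$, set $\xi=1$.
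> 2. If $\xi\le\Phi$, UCB pulls an arm of largest index. Arm $0$ has index $\varepsilon$. Arm $i\ge1$ has index $\hat g_i+\sqrt{\psi(N_i)/N_i}$, or $\infty$ if $N_i=0$.
> 3. Otherwise the fundraiser makes its next pull.

The fundraiser keeps an *anchor* arm whose net mean is certified to be at least a *rate* $\rho$. Half of the certified income goes to UCB. The other half pays for searches for a better anchor. Below, $A$ is a universal constant, fixed in Lemma 9.

> **Algorithm 2: Fundraiser.** Start with anchor $0$, rate $\rho=\varepsilon$ and capital $P=1$. In stage $a=1,2,\dots$:
>
> 1. Set $x=\lceil8\log_2(2Ka/\delta)\rceil$. Pull the anchor $\lceil12P/\rho\rceil$ times, adding $\rho/2$ to $\Phi$ each time.
> 2. Call Search$(p,\lambda,x)$ once with $p=P$ and then $x$ times with $p=P/x$. In each call, $\lambda$ is the least integer power of two that is at least $\max\{2\rho,A^2x/p\}$. Skip the call if $\lambda>1$.
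> 3. As soon as a call returns a pair $(i,\gamma)$, make $i$ the anchor, set $\rho=\gamma$ and $P=1$, and end the stage. If no call does, double $P$.

A search passes random candidates through increasingly precise tests. Every pull is charged to an *account*. The *observed loss* of a set of pulls is minus the sum of their net rewards. An account with limit $\beta$ *closes* once its observed loss reaches $\beta$ or its number of pulls reaches $\beta/\lambda$.

> **Algorithm 3: Search$(p,\lambda,x)$.** Write $\lambda=2^{-R}$. For the levels $r=0,\dots,R$ put
> $$w_r=\min\{1,(K\lambda2^r)^{1/4}\},\qquad w=\sum_rw_r,\qquad b=\frac p{Aw}.$$
> For $1\le s\le R-r+1$, account $(r,s)$ has limit $2^{-s}w_rb$. Account $(r,0)$ has limit $w_rb+Ax2^r$. Abort the call if its total observed loss ever reaches $p$.
>
> Draw $8K$ candidates independently and uniformly from $\{1,\dots,K\}$. Take each in turn through the levels $r=0,\dots,R$, until it is dropped:
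>
> 1. *Screen.* Take the largest $s\ge1$ for which $(r,s)$ is open, and drop the candidate if there is none. Take a batch of $16s4^r$ pulls on this account. If the account closes, discard the batch and repeat this step. Otherwise drop the candidate if the batch's average net reward is below $-2^{-r}$.
> 2. *Audit.* If $(r,0)$ is open, take batches of $16\cdot8^q4^r$ pulls on it, for $q=0,\dots,\lceil\log_8x\rceil$. Batch $q$ passes if its average net reward is at least $(2+2^{-q})2^{-r}$. Stop the audit if a batch fails or the account closes. If neither happens, return the candidate and $\gamma=2^{-r}$.

The accounts let a level with little work test accurately, while a busy level falls back on cheaper tests. This avoids a union bound over levels, which would cost more than the factor $\log K$ we can afford.

**Theorem 1.** *On every instance there is an event $F$ with $\mathbb P(F)\ge1-\delta$ such that Algorithm 1 satisfies the following for every horizon $n$.*

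*(a) On $F$, the constraint (2) holds and $\widetilde R_n$ is at most $C$ times (1), where $0/0$ is read as $1$. Also $\widetilde R_n\le C(\sqrt{nKL}+KL/\varepsilon)$.*

*(b) If $\Delta_0>0$, then*

$$\mathbb E[\widetilde R_n\mathbf 1_F]\le C(U+\Pi),\qquad\text{and on }F,\quad \widetilde R_n\le C(U+L\,\Pi).$$

With the customary choice $\delta=1/n$, part (b) gives $\mathbb E\widetilde R_n\le C(U+\Pi)$.

**Remark 2.** If $m$ arms are optimal, then taking $\lambda=g$ gives

$$\Pi\le\frac{\Delta_0}{\varepsilon}\bar B(g)=\frac{\Delta_0}{\alpha\mu_0}\Bigg(\frac Lg+\frac Jm\sum_{i=1}^K\frac1{\max\{\Delta_i,g\}}\Bigg).\tag{3}$$

Compared with (1), the confidence term $L$ is paid only once, and the sum over arms is divided by $m$. Smaller values of $\lambda$ exploit arms that are good without being optimal.

**Remark 3.** There can be a large gain even with a single good arm. If the other $K-1$ arms have net mean $0$, then $S(\lambda)=K\lambda/g^2$. When $K\varepsilon\le g$, this gives $\Pi=O\big((L+\sqrt{KLJ})/\varepsilon\big)$, whereas the penalty in (1) is of order $KL/\varepsilon$.

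## 4 Lower Bound on the Regret

In this section rewards are Gaussian with unit variance, and safety is required only on such instances. A *relabeling* permutes the arms $1,\dots,K$. Define

$$\mathrm{OPT}_n(\mu)=\inf_{\text{safe algorithms}}\ \ \max_{\text{relabelings }\mu'\text{ of }\mu}\ \mathbb E_{\mu'}\widetilde R_n .$$

The algorithm in this infimum may be designed for $\mu$ and $n$.

**Theorem 4.** *There is a universal $c\in(0,1)$ with the following property. Let $\delta\le1/100$, let $\mu$ be any instance, and suppose that $n\ge1/g^2$ and $\varepsilon\le\rho\le c\theta g$. Every safe algorithm satisfies, on some relabeling of $\mu$,*

$$\mathbb P\Big(\widetilde R_n\ge\frac g2\min\Big\{n,\frac{c\,\theta B(\rho)}\rho\Big\}\Big)\ge\frac12 .$$

When $\theta$ is bounded away from zero, the excluded values of $n$ and $\rho$ contribute only $O(U)$ to the upper bound. The two theorems therefore combine without those restrictions.

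**Corollary 5.** *Let $\theta\ge1/4$ and $\delta\le\min\{1/100,1/\log(2n)\}$. On every instance with $\Delta_0>0$, Algorithm 1 satisfies*

$$\mathbb E[\widetilde R_n\mathbf 1_F]\le CU+C\log(2K)\,\log\Big(2+\frac{K\varepsilon}{g\ell}\Big)\,\mathrm{OPT}_n(\mu).$$

*The multiplier of $\mathrm{OPT}_n(\mu)$ is always $O(\log^2K)$. It is $O(\log K)$ when $\alpha\mu_0\le g\ell/K$.*

The next theorem shows that $\log K$ is the true cost of not knowing the instance.

**Theorem 6.** *For infinitely many $K$ there are $\alpha,\mu_0,n$, with $\delta=1/n$, and a family of instances satisfying the hypotheses of Corollary 5 and $\alpha\mu_0\le g\ell/K$, such that the following holds. Every safe algorithm has, on some member $\mu$ of the family,*

$$\mathbb E_\mu\widetilde R_n\ge\frac{\log K}{C}\,\big(U+\mathrm{OPT}_n(\mu)\big).$$

Thus, in the small-$\alpha$ regime, the best achievable ratio to $U+\mathrm{OPT}_n$ is $\Theta(\log K)$. For Conservative UCB this ratio is $\Omega(K/\log K)$, as Section 3.2 shows with $\varepsilon=1/K$ and $n=1/\delta=K^3$.

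## 5 Conclusion

The default arm has to pay only for finding one better arm, which can then pay for finding the next. The function $B$ measures these costs on each instance, and one algorithm attains them up to a factor that is optimal for small $\alpha$.

Some questions remain. We do not know whether the second logarithm in Corollary 5 is needed for larger $\alpha$. Our optimality statement concerns expectations, and the high-probability bound in Theorem 1(b) loses a further factor $L$. We have also assumed that $\mu_0$ is known, and our constants are too large for practical use.

# Appendix

## A Proof of Theorem 1

Each noise term has conditional mean zero and conditional variance at most one. For either sign, the partial sums $\Sigma_t$ of any predictably selected subsequence satisfy

$$\mathbb P\big(\max_{t\le m}\pm\Sigma_t\ge y\big)\le e^{-y^2/(2m)}.\tag{4}$$

If a batch, audit or call is cut short, we complete it with noiseless rewards for the purpose of analysis. This preserves these properties. Statements about a call are conditional on the history at its start.

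The weights below $1$ form a geometric sequence, and $w_R=1$. Hence $w\le8J$, and every call that is made satisfies

$$\lambda\le1,\qquad p\ge A^2x/\lambda,\qquad x\ge w,\qquad(\lambda2^r)^{1/4}\le w_r\le1,\qquad\sum_r\sqrt{w_r}\le Cw.\tag{5}$$

In particular $\lambda b\ge A$. Lemmas 7 and 8 use only (5) and $A\ge8$, and their constants do not depend on $A$.

**Lemma 7.** *A call makes at most $p/\lambda$ pulls. Except with probability $e^{-x}+8K(R+1)e^{-8x}$, the net means of every initial segment of its pulls sum to at least $-3p$, and any returned pair has $g_i\ge\gamma$.*

*Proof.* The limits sum to at most $2wb+2Ax/\lambda\le4p/A$. There are at most $(R+2)^2\le5/\lambda$ accounts. So the number of pulls is at most $4p/(A\lambda)+5/\lambda\le p/\lambda$.

By (4), except with probability $e^{-x}$, the noise sums stay below $\sqrt{2xp/\lambda}\le p$. Before each pull the observed loss is below $p$, so the net means sum to at least $-2p$. The pull itself costs at most $1\le p$.

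If $g_i<2^{-r}$, the last batch of an audit at level $r$ passes with probability at most $e^{-8x}$. There are at most $8K(R+1)$ audits. ∎

For an arm $j\ge1$ with $g_j\ge4\lambda$, let $k_j\le R$ be the level with $g_j/8<2^{-k_j}\le g_j/4$. Define

$$d_r=4^r\sum_{i=1}^K\frac{h_i+\lambda}{(1+2^rh_i)^4},\qquad E_j=\sum_{r\le k_j}\frac{d_r}{w_r^2}.$$

Since $\lambda\le2^{-r}$ and $w_r^2\ge(\lambda2^r)^{1/2}$, we have

$$d_r\le2^r\sum_{i=1}^K(1+2^rh_i)^{-3}\le K2^r,\qquad E_j\le4K/\lambda.\tag{6}$$

**Lemma 8.** *There is a universal $A_0\ge8$ with the following property. Suppose that $A\ge A_0$, and that a set $G$ of non-default arms with $g_j\ge4\lambda$ satisfies $b\sum_{j\in G}1/E_j\ge A_0$. Then the call returns a pair with probability at least $3/4$.*

*Proof.* Let $\kappa\in(0,1)$ be a small universal constant and let $A_0=16/\kappa$. We analyze the call without the abort rule, and account for that rule in the last step.

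*A good candidate comes early.* Put $u_j=\min\{8K,\lfloor\kappa Kb/E_j\rfloor\}$. By (6), $\kappa Kb/E_j\ge\kappa A/4\ge1$. Rounding thus loses at most a factor two, and $\sum_{j\in G}u_j\ge8K$.

Toss a fair coin for each position in the candidate list. Call position $u$ a *hit* if its coin shows heads and its candidate is some $j\in G$ with $u\le u_j$. Hits are independent, each has probability at most $1/2$, and their probabilities sum to at least $4$. So there is a hit except with probability $e^{-4}$.

Condition on the first hit being arm $j$ at position $u$. Each earlier candidate then equals any given arm with probability at most $2/K$. Put

$$v_r=\frac{ud_r/K+\lambda4^r}{w_r^2\,b}.$$

Since $u\le u_j$ and $w_r^2\ge\lambda2^r$, we have $\sum_{r\le k_j}v_r\le\kappa+2/(\lambda b)\le2\kappa$.

*Accounts rarely close.* Fix an account with limit $\beta$. Let $H$ be the sum of $h_{I_t}+\lambda$ over the pulls that the first $u$ candidates make on it. If these pulls close the account, then either $H\ge\beta/2$ or one of their noise sums is at most $-\beta/2$. There are at most $H/\lambda$ such pulls. Markov's inequality and Kolmogorov's maximal inequality give

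$$\mathbb P(\text{the account closes})\le\frac{2\,\mathbb EH}\beta+\frac{4\,\mathbb EH}{\lambda\beta^2}.\tag{7}$$

A candidate $i$ reaches level $r$ with probability at most $C(1+2^rh_i)^{-4}$. This is trivial if $2^rh_i<4$. Otherwise it must pass a screening batch at level $r-1$, which by (4) has probability at most $\sum_{s\ge1}e^{-s4^rh_i^2/2}$.

A candidate takes at most one batch from each screening account. So for $(r,s)$ with $s\ge1$,

$$\mathbb EH\le Cs\,(ud_r/K+\lambda4^r)=Cs\,v_rw_r^2b .$$

By (7), the first $u$ candidates close this account with probability at most $Cs4^sv_r$.

*The good candidate survives screening.* A batch of arm $j$ on account $(r,s)$ fails with conditional probability at most $e^{-8s}$. Unless $s=R-r+1$, this batch is taken only if $(r,s+1)$ has already closed. The candidate finds no open account only if $(r,1)$ has closed. So it is dropped at level $r$ with probability at most

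$$e^{-8(R-r+1)}+\sum_{s\ge1}e^{-8(s-1)}\,Cs4^sv_r\le e^{-8(R-r+1)}+Cv_r .$$

The sum of these bounds over $r\le k_j$ is at most $0.001+C\kappa$.

*It passes its audit.* Let $r=k_j$, and consider each audit at this level completed as if the account never closed. The thresholds of batches $q-1$ and $q$ differ by $2^{-q-r}$. Compare the arm's net mean with their midpoint and apply (4). For any arm, the probability of passing batch $q-1$ and failing batch $q$ is then at most $e^{-2^q/4}$.

It follows that an audit's length, multiplied by the indicator that it fails, has expectation at most

$$C4^r\Big(1+\sum_{q\ge1}8^qe^{-2^q/4}\Big)\le C4^r .$$

An arm with $h_i>0$ passes batch $q$ with probability at most $e^{-8^q}$. Its audit therefore has expected length at most $C4^r$, whatever the outcome.

This leaves the audits of arms with $h_i=0$ that would succeed. At most one of these is begun on the account, since it either ends the call or closes the account. Its length is at most $Cx4^r$. Thus, for account $(r,0)$,

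$$\mathbb EH\le Cv_rw_r^2b+C\lambda x4^r .$$

Its limit exceeds both $w_rb$ and $Ax2^r$, so by (7) it closes with probability at most $Cv_r+C/A$. Finally, $g_j\ge4\cdot2^{-r}$, so arm $j$ fails some batch with probability at most $\sum_qe^{-8\cdot8^q}\le0.001$.

*The call rarely aborts.* The observed loss of an account never exceeds $\beta+1+\max|\eta_t|$, where the maximum is over its pulls. There are at most $\beta/\lambda+1$ of these, so $\mathbb E\max|\eta_t|\le\sqrt{\beta/\lambda}+1$. Summing over accounts and using (5), the largest total observed loss has expectation at most

$$\frac{4p}A+\frac{10}\lambda+Cw\sqrt{b/\lambda}+\frac{C\sqrt{Ax}}\lambda\le\frac{Cp}A .$$

So the abort rule is triggered with probability at most $C/A$.

The total failure probability is at most $e^{-4}+0.002+C\kappa+C/A$. Since $1/A\le\kappa$, this is below $1/4$ for small $\kappa$. ∎

Suppose $\Delta_0>0$. Say that a call at rate $\rho$ is *well funded* if $p\ge8A^2\big(x/\lambda'+JS(\lambda')\big)$ for some $\lambda'\in[16\rho,g]$.

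**Lemma 9.** *For a suitable universal $A$, a well-funded call returns a pair with probability at least $3/4$.*

*Proof.* We have $\lambda<2\max\{2\rho,A^2x/p\}\le\lambda'/4$. So the call is not skipped, and we may take $G=\{j\ge1:g_j\ge\lambda'\}$ in Lemma 8.

For $j\in G$ and any $h\ge0$,

$$\sum_{r\le k_j}\frac{4^r}{(1+2^rh)^4}\le C\min\{4^{k_j},h^{-2}\}\le\frac C{(h+g_j)^2}.$$

The levels with $w_r=1$ therefore contribute at most $CD(g_j,\lambda')$ to $E_j$. The other levels have $2^r<1/(K\lambda)$. By (6) they contribute at most $\sqrt{K/\lambda}\sum_{r:\,w_r<1}2^{r/2}\le4/\lambda$.

Hence $E_j\le C_0\big(D(g_j,\lambda')+1/\lambda\big)$ for a universal $C_0\ge1$. Because $y\mapsto y/(1+y/\lambda)$ is subadditive,

$$\sum_{j\in G}\frac1{E_j}\ge\frac1{C_0\,(S(\lambda')+1/\lambda)} .$$

Fix $A=2C_0A_0$. We have $b\ge A/\lambda$ and $b\ge p/(8AJ)\ge AS(\lambda')$, so Lemma 8 applies. ∎

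*Proof of Theorem 1.* Let $F$ be the event that all of the following hold.

1. For each $i\ge1$ and every $s$, the first $s$ noise terms in UCB's pulls of arm $i$ sum to at most $\sqrt{s\psi(s)}$ in absolute value. The same holds for the sequence of all its non-default pulls.
2. The conclusions of Lemma 7 hold for every call.
3. In no stage are the $x$ calls with $p=P/x$ well funded and all unsuccessful.

Apply (4) on each block $2^k\le s<2^{k+1}$. This shows that item 1 fails with probability at most

$$(K+1)\sum_{k\ge0}2e^{-\psi(2^k)/4}\le\pi^2\delta/12 .$$

In stage $a$ we have $2^R\le P\le2^{a-1}$, so $R+1\le a$. Items 2 and 3 therefore fail in that stage with probability at most

$$(x+1)(e^{-x}+8Kae^{-8x})+4^{-x}\le(2x+3)e^{-x}\le e^{-x/2}\le\frac{\delta}{16a^4}.$$

Summing gives $\mathbb P(F)\ge1-\delta$.

*The constraint.* On $F$, every anchor has net mean at least its rate. After crediting $\Phi$, the anchor pulls of a stage leave at least $6P$, and the calls that follow lose at most $6P$. So the net means of the fundraiser's pulls always sum to at least $\Phi$. By item 1, after each UCB pull the net means of UCB's pulls sum to at least $-\xi\ge-\Phi$. Since $\Phi$ never decreases, (2) holds.

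*The pulls of UCB.* On $F$, every index is at least the corresponding net mean. So UCB pulls arm $0$ only if $\Delta_0=0$. For suboptimal $i\ge1$, up to round $n$,

$$N_i\le4L/\Delta_i^2+1\le5L/\Delta_i^2 .$$

These pulls have regret at most $\sum_{i\ge1:\Delta_i>0}5L/\Delta_i$. By Cauchy–Schwarz, their regret is also at most $\sqrt{5nKL}$.

Let $\chi=1$ if some $i\ge1$ has $\Delta_i\le g/2$, and $\chi=0$ otherwise. Put

$$W=\frac{\chi L}g+\sum_{i\ge1:\Delta_i>g/2}\frac L{\Delta_i}\ \ge1 .$$

On $F$ we have $\xi\le1+2\sqrt{NL}-\sum_{i\ge1}N_ig_i$. Split the square root by subadditivity. The arms with $\Delta_i\le g/2$ together contribute at most $\chi\sup_{y\ge0}(2\sqrt{yL}-gy/2)=2\chi L/g$. Each other arm contributes at most $2\sqrt{N_iL}+\Delta_iN_i\le10L/\Delta_i$. So $\xi\le11W$.

*The pulls of the fundraiser.* On $F$ their net means have a nonnegative sum, so their regret is at most $g$ times their number. The calls in a stage make at most $P/\rho$ pulls, and they follow that stage's anchor pulls. The fundraiser's regret is thus at most $2g$ times the number of anchor pulls.

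The fundraiser acts only while $\Phi<\xi\le11W$. Hence, for any $\rho\le1$,

$$\#\{\text{anchor pulls at rates at least }\rho\}\le23W/\rho.\tag{8}$$

*Part (a).* By (8) with $\rho=\varepsilon$, the fundraiser's regret is at most $46gW/\varepsilon$. This gives the worst-case bound, since $gW\le(2K+1)L$. Moreover,

$$\frac{gW}\varepsilon=\frac{\chi L}\varepsilon+\Big(1+\frac{\Delta_0}\varepsilon\Big)\sum_{i\ge1:\Delta_i>g/2}\frac L{\Delta_i}.$$

The second term is at most (1), because these arms have $\Delta_i\ge\Delta_0-\Delta_i$. For the first term, if some $i\ge1$ is optimal, then its summand in the penalty of (1) equals $L/\varepsilon$. Otherwise $g=\varepsilon$, and $\chi L/\varepsilon$ is at most the first sum in (1).

*Part (b).* Now $W\le U$. By (8), the anchor pulls at rates above $g/32$ contribute at most $CU$ to the regret bound.

Within $n$ rounds, at most $2+\log_2n$ stages begin at each rate. Certifying a rate $\gamma$ takes at least $\gamma^{-2}$ rounds, so at most $2+\log_2n$ rates occur. Therefore $x\le CL$ in all these stages.

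Fix a possible rate $\rho\le g/32$. Let $P_\rho=C\bar B(16\rho)\ge1$, with $C$ so large that in these stages every call at this rate with $p\ge P_\rho$ is well funded. The stages at rate $\rho$ are consecutive and have capitals $1,2,4,\dots$. Number those with $P\ge P_\rho$ by $k=0,1,\dots$.

Stage $k$ has $P\le2^{k+1}P_\rho$. By Lemma 9, it begins by round $n$ with probability at most $4^{-k}$. The expected number of anchor pulls at rate $\rho$ is therefore at most $CP_\rho/\rho$. On $F$, item 3 shows that a stage with $P\ge xP_\rho$ is the last at this rate, so the number is at most $CLP_\rho/\rho$.

Finally, since $\bar B$ is nondecreasing,

$$\frac{\bar B(16\rho)}\rho\le32\int_{16\rho}^{32\rho}\frac{\bar B(y)}{y^2}\,dy .$$

The possible rates are $\varepsilon$ and powers of two that are at least $2\varepsilon$. These intervals therefore have disjoint interiors and lie in $[\varepsilon,g]$. Summing over rates and multiplying by $2g$ proves both bounds. ∎

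## B Proof of Theorem 4

We use the following inequality of Garivier, Ménard and Stoltz (2019, inequality (6) and Remark 2). Let $\nu,\nu'$ be unit-variance Gaussian instances and $\tau$ a bounded stopping time. Let $V\in[0,1]$ be determined by the first $\tau$ rewards and the algorithm's internal randomness. Then

$$\mathrm{kl}(\mathbb E_\nu V,\mathbb E_{\nu'}V)\le\tfrac12\sum_i(\nu_i-\nu_i')^2\,\mathbb E_\nu T_i(\tau),\tag{9}$$

where $\mathrm{kl}$ is the binary relative entropy. We also use the standard bounds

$$\mathrm{kl}(u,v)\ge2(u-v)^2,\qquad \mathrm{kl}(u,v)\ge\frac{(u-v)^2}{2\max\{u,v\}},\qquad \mathrm{kl}(u,v)\ge yu-ve^y\quad(y\ge0).\tag{10}$$

One consequence is needed twice. Suppose that $\mu$ is obtained from $\nu$ by raising the net means of the arms $j\in G$ from $0$ to $g_j$. Let $\mathcal E$ be an event determined by $I_1,\dots,I_N$ on which $\sum_{j\in G}g_j^2T_j(N)\le1/16$. Stop at round $N$, or just before a pull that would take this sum above $1/16$. Then (9) and (10) give

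$$\mathbb P_\mu(\mathcal E)\ge\mathbb P_\nu(\mathcal E)-1/8.\tag{11}$$

Composing an algorithm with a uniformly random relabeling preserves safety. A lower bound for this *symmetrized* algorithm on $\mu$ holds for the original algorithm on some relabeling of $\mu$. We therefore assume that the algorithm is symmetrized.

**Lemma 10.** *Let $i\ne j$ be non-default arms whose means differ by at most $\Gamma$, and let $m=\lceil1/(8\Gamma^2)\rceil$. Let $\sigma$ be the earlier of $N$ and the first round in which the pull counts of the other arms enter a given set. Let $\tau$ be the earlier of $\sigma$ and the first round in which $T_i+T_j=m$. Then*

$$\mathbb ET_i(\tau)\ge\frac1{40\Gamma^2}\,\mathbb E\min\{\Gamma^2T_j(\sigma),1\}.$$

*Proof.* Put $u=\mathbb ET_j(\tau)/m$ and $v=\mathbb ET_i(\tau)/m$. By symmetry, exchanging the two means exchanges $u$ and $v$.

If $m=1$, neither arm is observed before round $\tau$, so $u=v$. Otherwise $m\le1/(4\Gamma^2)$, and (9) and (10) give

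$$\frac{(u-v)^2}{2\max\{u,v\}}\le\frac{\Gamma^2m(u+v)}2\le\frac{\max\{u,v\}}4 .$$

In both cases $v\ge u/4$, and hence $v\ge(u+v)/5$. To finish, note that $T_i(\tau)+T_j(\tau)\ge\min\{T_j(\sigma),m\}$. ∎

*Proof of Theorem 4.* Let $M=10^5$, $c=M^{-3}$ and $B=B(\rho)$. Put

$$\lambda=\max\Big\{\rho,\frac{M\ell}B\Big\},\qquad N=\min\Big\{n,\Big\lceil\frac{c\theta B}\rho\Big\rceil\Big\},\qquad z=\frac{2M\rho N}\theta .$$

Since $B\ge\ell/g$ and $\rho\le c\theta g$, we have $c\theta B/\rho\ge1/g^2\ge1$. It follows that

$$N\ge1/g^2,\qquad z\le4B/M^2,\qquad\lambda\le M,\qquad1/\lambda\le B/M .$$

Let $G=\{j\ge1:g_j\ge\lambda\}$, which may be empty. Let $\nu$ be $\mu$ with the net means of the arms in $G$ lowered to $0$. Define $H_t=\sum_{i\ge1}(h_i+\lambda)T_i(t)$.

**Step 1: Safety limits exploration.** We show that $\mathbb P_\nu(H_N>z)\le0.05$.

If $\lambda=\rho$, all net means under $\nu$ are at most $\rho$. Then (2) implies $\sum_ih_iT_i(N)\le\rho N$, and so $H_N\le2\rho N\le z$. This fails with probability at most $\delta$.

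Otherwise $\lambda=M\ell/B$. Obtain $\nu'$ from $\nu$ by lowering each non-default mean by $2\lambda$, or to zero if it is smaller than $2\lambda$. Under $\nu'$, arm $i\ge1$ has net mean at most

$$-\min\{h_i+\lambda,\theta\}\le-\frac{\theta(h_i+\lambda)}{2M}.$$

So (2) implies $H_N\le z$ under $\nu'$, and $\mathbb P_{\nu'}(H_N>z)\le\delta$.

Stop at round $N$, or just before a pull that would take $H$ above $z$. At most $z/\lambda$ non-default rewards have then been seen. The right side of (9) is therefore at most $2\lambda z\le8\ell/M$. The last bound in (10), with $y=\ell/2$, gives

$$\mathbb P_\nu(H_N>z)\le16/M+2\sqrt\delta/\ell\le0.05 .$$

**Step 2: Limited exploration misses the good arms.** Suppose $G$ is nonempty. Then $\lambda\in[\rho,g]$ and $\ell/\lambda\le B/2$, so $S(\lambda)\ge B/2$. Let $\tau^*$ be the last $t\le N$ with $H_t\le z+3/\lambda$.

Fix $j\in G$ and a non-default arm $i\ne j$. Apply Lemma 10 under $\nu$ with $\Gamma=h_i+g_j\in[\lambda,1]$. Take $\sigma$ to be the earlier of $N$ and the first round in which the other arms' contribution to $H$ exceeds $z$.

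Each pull adds at most $1$ to $H$, and each pull of $i$ or $j$ adds at most $\Gamma$. So $H_\tau\le z+1+\Gamma m\le z+3/\lambda$, which means that $\tau\le\tau^*$. Also $\sigma=N$ whenever $H_N\le z$. Therefore

$$\mathbb E_\nu T_i(\tau^*)\ge\frac{y_j}{40(h_i+g_j)^2},\qquad\text{where }\ y_j=\mathbb E_\nu\big[\min\{g_j^2T_j(N),1\}\,\mathbf 1\{H_N\le z\}\big].$$

This also holds for $i=j$, because $\tau^*=N$ whenever $H_N\le z$. Multiplying by $h_i+\lambda$ and summing over $i$ gives

$$y_j\,D(g_j,\lambda)\le40(z+3/\lambda)\le280B/M .$$

Hence $\sum_{j\in G}y_j\le280B/(MS(\lambda))\le560/M$. If $G$ is empty, the bound $\sum_{j\in G}y_j\le560/M$ is trivial.

**Step 3: The regret.** Let

$$\mathcal E=\Big\{H_N\le z,\ \ \sum_{j\in G}g_j^2T_j(N)\le\tfrac1{16}\Big\}.$$

Steps 1 and 2 and Markov's inequality give $\mathbb P_\nu(\mathcal E)\ge0.95-16\cdot560/M\ge0.86$. By (11), $\mathbb P_\mu(\mathcal E)\ge1/2$.

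On $\mathcal E$, the non-default arms outside $G$ add at most $z$ to the budget under $\mu$. By Cauchy–Schwarz, the arms in $G$ add at most $\sqrt N/4\le gN/4$. Thus

$$Z_N\le\varepsilon N+z+gN/4\le(c+2Mc+1/4)\,gN\le gN/2 .$$

It follows that $\widetilde R_n\ge gN-Z_N\ge gN/2$. ∎

## C Proof of Corollary 5

On $F$ we have $\widetilde R_n=gn-Z_n\le gn$. If $n<1/g^2$, this is at most $1/g\le U$. So assume $n\ge1/g^2$.

The expression for $\bar B(g)$ in (3), together with $J\le L$, gives $\bar B(g)\le2U$. The range $\rho\ge cg/4$ therefore contributes at most $CU$ to $\Pi$, and we may assume $\varepsilon<cg/4$. Let

$$\Lambda=\sup_{\varepsilon\le\rho\le cg/4}\frac{B(\rho)}\rho .$$

By Theorem 4, $g\min\{n,\Lambda\}\le C\,\mathrm{OPT}_n(\mu)$. If $n\le\Lambda$, the bound $\widetilde R_n\le gn$ finishes the proof.

Otherwise $g\Lambda\le C\,\mathrm{OPT}_n(\mu)$. The assumption on $\delta$ gives $L\le CJ\ell$, and hence $\bar B\le CJB$. By Theorem 1(b), it remains to show that

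$$\int_\varepsilon^{cg/4}\frac{B(\rho)}{\rho^2}\,d\rho\le C\Lambda\log\Big(2+\frac{K\varepsilon}{g\ell}\Big).$$

Put $\rho_0=\ell/(2B(\varepsilon))$ and $\rho_1=\varepsilon B(g)/B(\varepsilon)$. We cover the range of integration by three parts.

- For $\rho\le\rho_0$ we have $B(\rho)=B(\varepsilon)$, since values $\lambda<\rho_0$ give more than $2B(\varepsilon)$ in the infimum. This part contributes at most $B(\varepsilon)/\varepsilon\le\Lambda$.
- The part $\rho\ge\rho_1$ contributes at most $B(g)/\rho_1=B(\varepsilon)/\varepsilon\le\Lambda$.
- The part between $\rho_0$ and $\rho_1$, if nonempty, contributes at most $\Lambda\log(\rho_1/\rho_0)$. Since $B(g)\le(\ell+K)/g$, we have $\rho_1/\rho_0\le2+2K\varepsilon/(g\ell)$. ∎

## D Proof of Theorem 6

For a large integer $Q$, let

$$K=256^Q,\qquad\theta=\tfrac12,\qquad\varepsilon=K^{-2},\qquad n=1/\delta=K^4 .$$

For $k=1,\dots,Q$ put $\gamma_k=16^{-k}\ge K^{-1/2}$. The instance $\nu$ has, for each $k$, a *class* of $K2^{-k}$ arms with net mean $-\gamma_k$. Its remaining $K2^{-Q}$ arms are *neutral*, with net mean $0$.

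The instance $\mu^k$ raises a set $G_k$ of $8^k$ neutral arms to net mean $\gamma_k$. Our family consists of the instances $\mu^k$ and their relabelings. On $\mu^k$ we have $g=\gamma_k$, the stated hypotheses hold, and $L\le C\log K$. In particular,

$$U\le CKL/\gamma_k\le C\gamma_kK/\varepsilon .$$

**Step 1: $\mathrm{OPT}_n(\mu^k)\le C\gamma_kK/\varepsilon$.** Modify Self-Funded UCB so that every call uses $\lambda=\gamma_k/4$ and $w_r=(\lambda2^r)^{1/4}$. Skip a call if $\lambda<\max\{2\rho,A^2x/p\}$. Then $w\le7$ and (5) holds. The proofs of (2) and (8) use only items 1 and 2 of $F$, so they still apply. In particular, the modified algorithm is safe.

Consider $\mu^k$ and a level $r\le R=4k+2$. The arms with $h_i\le2^{-r}$ number at most $CK2^{-r/4}$. A class $k'<r/4$ contributes at most $K2^{11k'-3r}$ to the sum in (6), and these contributions also total at most $CK2^{-r/4}$. Hence $d_r\le CK2^{3r/4}$. For $j\in G_k$ this gives

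$$E_j\le CK\lambda^{-1/2}\sum_{r\le R}2^{r/4}\le CK\lambda^{-3/4}\le CK8^k .$$

So $\sum_{j\in G_k}1/E_j\ge1/(CK)$. Also $x/\lambda\le CL/\gamma_k\le CK$ in the first $n$ rounds. By Lemma 8, a call at rate $\varepsilon$ with $p\ge CK$ therefore succeeds with probability at least $3/4$, and it returns a rate of at least $g/4$.

The doubling argument in the proof of Theorem 1(b) bounds the expected number of anchor pulls at rate $\varepsilon$ by $CK/\varepsilon$. Inequality (8) bounds the later ones by $CU/g$. The expected regret is thus at most $CU+C\gamma_kK/\varepsilon+\delta n$ on every relabeling, as required.

**Step 2: No algorithm achieves this for all $k$.** Take a safe algorithm and symmetrize it. Let $c'=10^{-4}$ and $N=\lfloor c'QK/\varepsilon\rfloor\le n$. For large $Q$, safety under $\nu$ gives

$$\mathbb E_\nu\sum_ih_iT_i(N)\le\varepsilon N+\delta N\le2c'QK .$$

Let $y_k=\mathbb E_\nu\min\{\gamma_k^2T_j(N),1\}$, which is the same for all neutral arms $j$. By Lemma 10 with $\sigma=N$ and $\Gamma=\gamma_k$, each arm $i$ in class $k$ has $\mathbb E_\nu T_i(N)\ge y_k/(40\gamma_k^2)$. Therefore

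$$\frac K{40}\sum_{k=1}^Q8^ky_k\le2c'QK ,$$

and some $k$ has $8^ky_k\le80c'$.

For this $k$, let $\mathcal E=\{\sum_{j\in G_k}\gamma_k^2T_j(N)\le1/16\}$. Markov's inequality gives $\mathbb P_\nu(\mathcal E)\ge1-1280c'$, and (11) gives $\mathbb P_{\mu^k}(\mathcal E)\ge1/2$. On $\mathcal E$, for large $Q$, the budget under $\mu^k$ satisfies

$$Z_N\le\varepsilon N+\frac1{16\gamma_k}\le\frac{\gamma_kN}2 .$$

The expected regret is therefore at least $\gamma_kN/4\ge Q\gamma_kK/(C\varepsilon)$. Since $Q=\log_{256}K$, comparison with Step 1 and the bound on $U$ completes the proof. ∎
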